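\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\convd}{\overset{d}{\to}}

\begin{document}

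\title{The exact heredity exponent of weak dependence under Bernoulli shifts of non-stationary random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study triangular arrays of Bernoulli shifts on $\bZ^d$ whose sensitivity at distance $h$ is $\bigO(h^{-b})$, $b>d$, and whose local Lipschitz constants grow at most like the $l$-th power of the input. The innovations have bounded moments of order $p>l+1$ and $\eta$-weak dependence coefficients $\bigO(r^{-\mu})$. We show that the worst-case decay exponent of the $\eta$-coefficients of the output is
\[
\gamma=\lambda\min\Big\{1,\frac{\mu\theta}{\lambda+d\theta}\Big\},
\quad\text{where}\quad
\lambda=(b-d)\frac{pb-d(l+1)}{pb-d},\quad \theta=\frac{p-1-l}{p-1}.
\]
Non-stationary examples attain the rate $r^{-\gamma}$ up to a constant if $\mu\ge d+\lambda/\theta$, and up to a power of $\log r$ otherwise. For $l=0$, the exponent given by the heredity bound of Pan and Pan is therefore optimal. For $l>0$, their bound can be improved when $\mu$ is small and is false when $\mu$ is large. If $p>2(l+1)$ and $\mu$ exceeds an explicit constant, the central limit theorem holds for all such arrays with nondegenerate variance if and only if $\lambda>d/2$. For Lipschitz shifts this condition is $b>3d/2$.
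\end{abstract}

\section{Introduction}

Many spatio-temporal models are obtained by passing a dependent random field through a nonlinear filter with infinite memory. Limit theorems for such a model are usually proved in two steps. A heredity result first converts the dependence of the input and the sensitivity of the filter into a dependence bound for the output. A general limit theorem is then applied to the output. Any loss in the first step reappears as a restriction on the model, so it is useful to know how much loss is unavoidable.

Heredity has mainly been studied for the weak dependence coefficients of \citet{DL}; see \citet{book} for an account. \citet{DW} treated locally Lipschitz shifts of stationary weakly dependent sequences, and \citet{CSS} obtained bounds for mixed moving average and ambit fields. \citet{PP} formulated the problem for non-stationary triangular arrays of random fields, in which the shift may change with the site and the row. With the notation of Section~\ref{sec:heredity}, their Proposition~2 asserts that
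\begin{equation}\label{PP}
\bar\eta(r)\le C\inf_{0<s\le r/2}\big\{R(s)+s^d\,\bar\eta^\eps(r-2s)^\theta\big\}.
\end{equation}
Here $\bar\eta^\eps$ and $\bar\eta$ are the coefficients of the input and the output, and $R(s)$ is the total sensitivity at distances at least $s$. Both terms might appear wasteful. The factor $s^d$ counts every innovation within distance $s$, however small its influence. The tail $R(s)$ allows no cancellation, although the effects of independent innovations would add in squares. We know of no earlier lower bound that decides whether either loss is necessary.

In this paper we find the exact exponent when the sensitivities and the input coefficients decay polynomially. Theorem~\ref{th:upper} is a new heredity bound, and Theorem~\ref{th:lower} shows that its exponent is optimal for all values of the parameters. For globally Lipschitz shifts, both losses in \eqref{PP} are necessary. For locally Lipschitz shifts, the factor $s^d$ can be reduced to $s^{d\theta}$, but the tail $R(s)$ has to be enlarged. In particular, \eqref{PP} does not hold as stated in that case.

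Furthermore, we determine how slowly the sensitivities may decay in the central limit theorem (CLT). Consider Lipschitz shifts with sensitivities $\bigO(h^{-b})$. For stationary shifts of IID square-integrable innovations, $b>d$ is sufficient by \citet{EVW}. For weakly dependent innovations, combining \eqref{PP} with the CLT of \citet{PP} requires $b>3d$. Theorem~\ref{th:clt} shows that the correct condition is $b>3d/2$, provided that the innovations have more than two moments and sufficiently small coefficients. It also gives the threshold for locally Lipschitz shifts. The sufficient condition is an analogue of the size $-1/2$ condition of \citet{McL}, whose optimality for sequences was studied by \citet{Ded}. Our counterexample has to meet a pointwise Lipschitz bound in every coordinate, and its innovations mix faster than any power.

The constructions use ideas from coding theory and cryptography. These are threshold secret sharing \citep{Sha}, distributions with small Fourier coefficients \citep{NN,AR} used as additive masks \citep{DS}, and the sharing of a bit as an inner product \citep{CG,DDV}. Parity constraints, which appear in our simplest example, are a familiar source of counterexamples for mixing fields; see \citet{Bra}.

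Section~\ref{sec:heredity} states the upper and lower heredity bounds, Section~\ref{sec:clt} treats the CLT, and Section~\ref{sec:summary} is a summary. All proofs are in Appendix~\ref{app}.

Our notation is as follows. The lattice $\bZ^d$ carries the maximum metric $\rho$, its first unit vector is $e_1$, and $[0,s)^d$ stands for $\{0,\dots,s-1\}^d$. We write $|U|$ for the cardinality of $U$, $Y_U=(Y_i)_{i\in U}$, and $[x]_T=(-T)\vee(x\wedge T)$, applied coordinatewise to vectors. Lipschitz constants refer to the $\ell^1$ norm, and $\|\cdot\|_p$ is the $\bL^p$ norm. The positive constants $c$ and $C$ may vary between occurrences but do not depend on sites, rows or distances. The relation $x\asymp y$ means $cy\le x\le Cy$.

\section{Heredity of weak dependence under Bernoulli shifts}\label{sec:heredity}

\subsection{Weak dependence and Bernoulli shifts}

For a real random field $Y$ and disjoint finite sets $U,V$, let
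\[
\eta(Y_U,Y_V)=\sup_{f,g}\frac{|\cov(f(Y_U),g(Y_V))|}{\Psi(f,g)},\qquad
\Psi(f,g)=|U|\|g\|_\infty\lip(f)+|V|\|f\|_\infty\lip(g),
\]
where $f$ and $g$ are nonconstant bounded Lipschitz functions. Given an array $\{X_{i,n}:i\in D_n,n\ge1\}$ on finite sets $D_n\subset\bZ^d$, we follow \citet{PP} and define $\bar\eta(r)$ as the supremum of this quantity over all rows $n$ and all $U,V\subset D_n$ with $\rho(U,V)\ge r$. Restricting to singletons gives $\bar\eta_{1,1}(r)\le\bar\eta(r)$. Both coefficients are nonincreasing in $r$.

The coefficient $\bar\eta^\eps(r)$ of an innovation field $\{\eps_j:j\in\bZ^d\}$ is defined in the same way. We also use the maximal correlation $\mc(Y_U,Y_V)$, which is the supremum of the correlations between square-integrable functions of $Y_U$ and of $Y_V$. The interlaced mixing coefficient of the innovations is
\[
\varrho^*(r)=\sup\{\mc(\eps_U,\eps_V):\rho(U,V)\ge r\}.
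\]

\begin{assumption}\label{as:moment}
The numbers $l\ge0$ and $p\in(l+1,\infty)$ are fixed, and $\sup_j\E|\eps_j|^p<\infty$.
\end{assumption}

\begin{assumption}\label{as:shift}
The numbers $B(h)>0$, $h=0,1,\dots$, have finite tails
\[
R(s)=\sum_{j:\,\rho(0,j)\ge s}B(\rho(0,j)).
\]
Whenever the finitely supported arrays $x,y\in\bR^{\bZ^d}$ agree outside the shell $\{j:\rho(i,j)=h\}$,
\begin{equation}\label{sens}
|H_{i,n}(x)-H_{i,n}(y)|\le B(h)\Big(1\vee\max_{\rho(i,j)\ne h}|x_j|\Big)^l\sum_{\rho(i,j)=h}|x_j-y_j|.
\end{equation}
\end{assumption}

This is the sensitivity condition of \citet{PP}, with a common envelope $B$ for their coefficients $B_{i,n}$. As in their work, the Bernoulli shift is defined through its finite-range versions:
\begin{equation}\label{shift}
X_{i,n}=\lim_{s\to\infty}X^{(s)}_{i,n},\qquad
X^{(s)}_{i,n}=H_{i,n}\big((\eps_j\ind\{\rho(i,j)<s\})_{j\in\bZ^d}\big).
\end{equation}
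Throughout the paper,
\[
m=\frac{p}{l+1},\qquad\theta=\frac{p-1-l}{p-1}.
\]

\subsection{An upper bound}

The largest of $h^d$ innovations can have order $h^{d/p}$, and by \eqref{sens} it can increase the sensitivity to all other innovations. We account for this through the enlarged tail
\begin{equation}\label{Rtilde}
\widetilde R(s)=\inf_{h\in\bN}h^{dl/p}\big\{R(s)+h^{-d(p-1)/p}R(h)\big\}.
\end{equation}
Since $p>l+1$, we have $\widetilde R(s)\to0$ as $s\to\infty$. If $l=0$, then $\widetilde R=R$ and $\theta=1$.

\begin{theorem}\label{th:upper}
Under Assumptions \ref{as:moment} and \ref{as:shift}, the limit \eqref{shift} exists in $\bL^m$, and
\begin{equation}\label{approx}
\sup_n\sup_{i\in D_n}\|X_{i,n}-X^{(s)}_{i,n}\|_m\le C\widetilde R(s),\qquad s\in\bN.
\end{equation}
Moreover, for $r\ge3$,
\begin{equation}\label{upper}
\bar\eta(r)\le C\inf_{s\in\bN,\ s<r/2}\Big\{\widetilde R(s)+\big[s^d\bar\eta^\eps(r-2s)\big]^\theta\Big\}.
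\end{equation}
\end{theorem}

\begin{example}\label{ex:power}
Let $B(h)=\bigO(h^{-b})$ with $b>d$, and let $\bar\eta^\eps(r)=\bigO(r^{-\mu})$ with $\mu>0$. Put
\begin{equation}\label{exponents}
\lambda=(b-d)\frac{pb-d(l+1)}{pb-d},\qquad
\gamma=\lambda\min\Big\{1,\frac{\mu\theta}{\lambda+d\theta}\Big\}.
\end{equation}
Then $\widetilde R(s)\le Cs^{-\lambda}$ and $\bar\eta(r)\le Cr^{-\gamma}$.
\end{example}

\begin{example}\label{ex:exp}
Let $B(h)=\bigO(e^{-bh})$ with $b>0$, and let $\bar\eta^\eps(r)=\bigO(r^{-\mu})$ with $\mu>0$. Then $\bar\eta(r)\le C(\log r)^{d\theta}r^{-\mu\theta}$.
\end{example}

Both examples are verified in Section~\ref{pf:upper}.

\subsection{Lower bounds}

Our main result shows that the exponent $\gamma$ cannot be increased.

\begin{theorem}\label{th:lower}
Fix $d\ge1$, $l\ge0$ and $p>l+1$. In each of the following cases there are an innovation field and an array of shifts that satisfy Assumptions \ref{as:moment} and \ref{as:shift} and the stated inequalities for all $r\ge2$. Every $H_{i,n}$ depends on finitely many coordinates.
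\begin{enumerate}
\item[(i)] For $B(h)=(1+h)^{-b}$ with $b>d$,
\begin{equation}\label{fast}
\bar\eta^\eps(r)+\varrho^*(r)\le C\exp\{-cr^d/\log^2(2r)\},
\end{equation}
and $\bar\eta_{1,1}(r)\ge cr^{-\lambda}$.
\item[(ii)] For $B(h)=(1+h)^{-b}$ with $b>d$, and for $0<\mu<d+\lambda/\theta$,
\[
\bar\eta^\eps(r)\le Cr^{-\mu}\qquad\text{and}\qquad\bar\eta(r)\ge cr^{-\gamma}(\log r)^{-C}.
\]
\item[(iii)] For $l=0$, $B(h)=e^{-bh}$ and any $b,\mu>0$,
\[
\bar\eta^\eps(r)\le Cr^{-\mu}\qquad\text{and}\qquad\bar\eta_{1,1}(r)\ge c(\log r)^dr^{-\mu}.
\]
\end{enumerate}
\end{theorem}

When $\mu\ge d+\lambda/\theta$ we have $\gamma=\lambda$. Parts (i) and (ii) therefore cover all parameter values in Example~\ref{ex:power}. Part (iii) matches Example~\ref{ex:exp} for $l=0$. In particular, the factor $(\log r)^2$ in Example~2.2 of \citet{PP} is necessary for Lipschitz shifts.

\begin{remark}[Comparison with earlier bounds]
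In the setting of Example~\ref{ex:power}, optimizing \eqref{PP} gives the exponent $\gamma_0=(b-d)\min\{1,\mu\theta/b\}$. For $l=0$ this equals $\gamma$. For $l>0$ we have $\theta(b-d)<\lambda<b-d$, and hence
\[
\gamma>\gamma_0\quad\text{if }\mu\le d+\lambda/\theta,\qquad
\gamma<\gamma_0\quad\text{if }\mu\ge b/\theta.
\]
For instance, take $(d,l,p,b)=(2,1,4,6)$. At $\mu=6$ the exponent improves from $8/3$ to $120/41$. At $\mu=9$ the true exponent is $40/11$, whereas \eqref{PP} asserts $4$.

Thus part (i) is a counterexample to Proposition~2 of \citet{PP} for every $l>0$. The proof of that proposition treats a moment of $\max_{\rho(i,j)<h}|\eps_j|^l$ as bounded in $h$. Their ambit field example has $l=0$ and is unaffected, and the proof of their CLT does not use the proposition.

For stationary sequences, Lemma~3.2 of \citet{DW} has the terms $\sum_{h\ge s}hB(h)$ and $s^{1+l/(p-1)}\bar\eta^\eps(r-2s)^\theta$. For polynomial sensitivities, both are of larger order than the corresponding terms of \eqref{upper}, because $\lambda>b-2$ when $d=1$, and $\theta<1$ when $l>0$.
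\end{remark}

\begin{remark}[The constructions]
In part (i), a random sign is stored in a cube of side $s$. Any half of the cube is independent of the sign, but the whole cube reveals it through a function with Lipschitz constant $\bigO(s^{-d})$. A shift can therefore output the sign with amplitude $s^{d-b}$. Nearby large innovations raise this amplitude to $s^{-\lambda}$.

In part (ii), the sign is an inner product of two binary vectors. One vector is spread over many innovations, and the other is carried by rare large innovations. A test function of the innovations that detects the sign needs both many arguments and a large Lipschitz constant, so it has a large weight $\Psi$. The shift compresses the first vector into far fewer sites and magnifies the second.
\end{remark}

\section{Asymptotic theory for Bernoulli shifts of weakly dependent random fields}\label{sec:clt}

Let $S_n=\sum_{i\in D_n}(X_{i,n}-\E X_{i,n})$ and $\sigma_n^2=\var(S_n)$. We need two further assumptions.

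\begin{assumption}\label{as:rate}
We have $m>2$ and $\bar\eta^\eps(r)=\bigO(r^{-\mu})$ with $\mu\theta>d\max\{2,\frac{m-1}{m-2}\}$.
\end{assumption}

\begin{assumption}\label{as:var}
We have $|D_n|\to\infty$ and $\liminf_n\sigma_n^2/|D_n|>0$.
\end{assumption}

These conditions make the CLT of \citet{PP} applicable to shifts of a fixed finite range. The next theorem determines how much memory can be added.

\begin{theorem}\label{th:clt}
Let $B(h)=(1+h)^{-b}$ with $b>d$, and define $\lambda$ by \eqref{exponents}.
\begin{enumerate}
\item[(i)] If $\lambda>d/2$, then $\sigma_n^{-1}S_n\convd\mathcal N(0,1)$ for every array satisfying Assumptions \ref{as:moment}, \ref{as:shift}, \ref{as:rate} and \ref{as:var}.
\item[(ii)] If $\lambda\le d/2$, there is a uniformly bounded array satisfying Assumptions \ref{as:moment}, \ref{as:shift} and \ref{as:var}, with innovations satisfying \eqref{fast}, for which $\sigma_n^{-1}S_n$ converges in law to the uniform distribution on $\{-1,1\}$. The regions $D_n$ are cubes and $\sigma_n^2\asymp|D_n|$.
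\end{enumerate}
\end{theorem}

For $l=0$ we have $\lambda=b-d$. The threshold is then $b=3d/2$, and the CLT can fail at the threshold itself. By \eqref{fast}, no increase of $\mu$ can lower it.

\section{Summary}\label{sec:summary}

For polynomial sensitivities and polynomial input coefficients, the exponent inherited by a non-stationary Bernoulli shift is $\gamma$ in the worst case. This proves that the known exponent for Lipschitz shifts is optimal, and it corrects the exponent for locally Lipschitz shifts. Under Assumptions \ref{as:rate} and \ref{as:var}, the same quantity $\lambda$ that limits heredity also decides the CLT.

Three questions are left open. For $\mu<d+\lambda/\theta$, our upper and lower bounds differ by a power of $\log r$. For $l>0$, we do not show that the logarithmic factor in Example~\ref{ex:exp} is optimal. Finally, all our examples are non-stationary, so they do not settle the corresponding problems for stationary fields.

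\appendix

\section{Proofs of the lemmas and theorems}\label{app}

\begin{lemma}\label{lem:basic}
Let $Y,Y'$ be real random fields and let $U,V$ be disjoint finite sets.
\begin{enumerate}
\item[(a)] If $\E|Y_i-Y'_i|\le\delta$ for all $i$, then $\eta(Y_U,Y_V)\le\eta(Y'_U,Y'_V)+2\delta$. In particular, $\eta(Y_U,Y_V)\le2\delta$ if $Y'$ is deterministic.
\item[(b)] Suppose that the sites are partitioned into classes $\Lambda$ such that the vectors $Y_\Lambda$ are independent. If $\eta(Y_{U\cap\Lambda},Y_{V\cap\Lambda})\le\delta$ for every class meeting both sets, then $\eta(Y_U,Y_V)\le\delta$.
\item[(c)] \textup{\citep{Wit}} Statement \textup{(b)} also holds with $\mc$ in place of $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), replace $Y$ by $Y'$ first in $f$ and then in $g$, using $|\cov(F,G)|\le2\|G\|_\infty\E|F|$.

For (b), let $Y''$ be an independent copy of $Y$. The covariance equals $\E[f(Y_U)\{g(Y_V)-g(Y''_V)\}]$. Pass from $Y_V$ to $Y''_V$ one class at a time. In the term belonging to $\Lambda$, condition on both copies of all other classes. What remains is a covariance between functions of $Y_{U\cap\Lambda}$ and $Y_{V\cap\Lambda}$, whose modulus is at most
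\[
\delta\big\{|U\cap\Lambda|\|g\|_\infty\lip(f)+|V\cap\Lambda|\|f\|_\infty\lip(g)\big\}.
\]
These bounds sum to $\delta\Psi(f,g)$.
\end{proof}

\begin{lemma}[Lemma A.1 and Theorem 2 in \citealp{PP}]\label{lem:PP}
Let $\{Y_{i,n}:i\in D_n,n\ge1\}$ have coefficients $\bar\eta^Y$, and suppose that $y=\sup_{i,n}\|Y_{i,n}\|_m<\infty$ for some $m>2$. Put $\kappa=(m-2)/(m-1)$.
\begin{enumerate}
\item[(a)] For $i\ne j$, $|\cov(Y_{i,n},Y_{j,n})|\le Cy^{2-\kappa}\bar\eta^Y(\rho(i,j))^\kappa$, with an absolute constant $C$.
\item[(b)] Suppose that $\bar\eta^Y(r)=\bigO(r^{-\alpha})$ with $\alpha>d\max\{2,1/\kappa\}$, that $|D_n|\to\infty$, and that $\liminf_n\var(\sum_iY_{i,n})/|D_n|>0$. Then the standardized row sums converge in law to $\mathcal N(0,1)$.
\end{enumerate}
\end{lemma}

The next lemma stores a message in a weakly dependent word. Fix a prime $q>2^{32}$ and identify $\bF_q$ with $\{0,\dots,q-1\}$. If $L$ is a power of two, the \emph{blocks of level $\nu$} are the consecutive intervals of length $2^\nu$ that partition $\{1,\dots,L\}$. Put $\beta_\nu=\exp(-2^\nu/\nu^2)$.

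\begin{lemma}\label{lem:code}
There is an integer $\nu_0$ with the following property. Let $L\ge2^{\nu_0}$ be a power of two, and let $\Omega$ be a set with at most $2^L$ elements. Then there are laws $P_\omega$, $\omega\in\Omega$, for a random word $Z\in\bF_q^L$ such that:
\begin{enumerate}
\item[(a)] Under each $P_\omega$, any $L/2$ coordinates of $Z$ are independent and uniform.
\item[(b)] If $2^{\nu_0}\le2^\nu\le L$ and no block of level $\nu$ meets both $U$ and $V$, then $\mc(Z_U,Z_V)\le\beta_\nu$ under each $P_\omega$.
\item[(c)] For any $\psi:\Omega\to[-1,1]$ and $A>0$, there is $\phi:\bR^L\to[-1,1]$ such that $\lip(\phi)\le16q/(AL)$ and $\phi(AZ/q)=\psi(\omega)$ almost surely under each $P_\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first choose a matrix $\Gamma\in\bF_q^{L\times(3L/4)}$ in which any $L/2$ rows are linearly independent. There are fewer than $2^Lq^{L/2}$ nonzero row vectors with at most $L/2$ nonzero entries. Each annihilates a uniformly random matrix with probability $q^{-3L/4}$, so such a $\Gamma$ exists.

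Next, for each large $\nu$, we choose a law $\pi_\nu$ on $\bF_q^{2^\nu}$ with at most $n_\nu=\lfloor\beta_\nu^{-3}\rfloor$ atoms, under which every nontrivial character has a mean of modulus at most $\beta_\nu$. Take the empirical law of $n_\nu$ independent uniform vectors. By Hoeffding's inequality for real and imaginary parts, the probability that it fails is at most $4q^{2^\nu}\exp(-n_\nu\beta_\nu^2/4)$. Fix $\nu_0\ge6$ so that this is less than one for all $\nu\ge\nu_0$.

On every block of every level $\nu$ with $2^{\nu_0}\le2^\nu\le L$, place an independent vector with law $\pi_\nu$, extended by zero. Let $W\in\bF_q^L$ be the sum of all these vectors. The number of possible values of $W$ is at most
\[
\prod_\nu n_\nu^{L/2^\nu}\le\exp\Big(3L\sum_{\nu\ge6}\nu^{-2}\Big)\le2^L.
\]
Let $\mathcal K$ consist of all vectors $\Gamma y+w-w'+v$, where $y$ is arbitrary, $w,w'$ are possible values of $W$, and $v$ has at most $L/8$ nonzero entries. Then $\mathcal K=-\mathcal K$ and
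\[
|\Omega||\mathcal K|\le2^L\cdot q^{3L/4}\cdot4^L\cdot2^Lq^{L/8}<q^L.
\]
We can therefore choose vectors $x_\omega$ one after another so that $x_\omega-x_{\omega'}\notin\mathcal K$ for $\omega\ne\omega'$. Define $P_\omega$ as the law of
\[
Z=x_\omega+\Gamma y+W,
\]
where $y$ is uniform and independent of $W$. Property (a) follows from the choice of $\Gamma$.

For (b), we may assume $|U|\le L/2$, since $U$ and $V$ are disjoint. Let $W'$ be the sum of the level-$\nu$ vectors on the blocks meeting $U$, and set $Z'=Z-W'$. Then $Z'$ is independent of $W'$, the vector $Z'_U$ is uniform, and $Z'_V=Z_V$. For any function $f$,
\[
\E[f(Z_U)\mid Z']=(\mathcal Tf)(Z'_U),\qquad(\mathcal Tf)(x)=\E f(x+W'_U).
\]
The characters of $\bF_q^U$ form an orthonormal eigenbasis of $\mathcal T$. The eigenvalue of a nontrivial character is a product of character means under $\pi_\nu$, at least one of which is nontrivial. Its modulus is thus at most $\beta_\nu$. Hence $\|\mathcal Tf\|_2\le\beta_\nu\|f\|_2$ when $f$ has mean zero, and the Cauchy--Schwarz inequality gives (b).

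For (c), words in the supports of distinct laws differ in more than $L/8$ coordinates. After multiplication by $A/q$, these supports are at $\ell^1$ distance at least $AL/(8q)$. Define $\phi=\psi(\omega)$ on the scaled support of $P_\omega$, extend it to $\bR^L$ without increasing its Lipschitz constant, and truncate at $\pm1$.
\end{proof}

When we place a word on a cube whose side is a power of two, we enumerate the sites so that the dyadic subcubes of side $2^k$ are the blocks of level $kd$.

We now describe a shift that reads such a word. Let $b>d$, let $s$ be a large power of two, and put
\begin{equation}\label{h}
h=\big\lceil s^{(b-d)/(b-d/p)}\big\rceil,\qquad K=\log(256q).
\end{equation}
Then $h\le s$, $h=o(s)$, $h\to\infty$ and $h^{d/p-b}\le s^{d-b}$. A \emph{reader at $z\in\bZ^d$} has two parts. The first is the \emph{code cube} $\Lambda=z+3se_1+[0,s)^d$. The second is the cube $z+[0,3s)^d$, whose innovations we call \emph{amplifiers}. Each amplifier equals $h^{d/p}$ with probability $Kh^{-d}$ and zero otherwise, so its $p$-th moment is $K$. Amplifiers are independent of one another and of all other variables.

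For $i\in z+[0,s)^d$, define two sets of amplifier sites by
\[
E_1(i)=i+[0,h)^d,\qquad E_2(i)=E_1(i)+he_1.
\]
Let $J_i$ be the indicator that each of them contains a nonzero amplifier. Then
\begin{equation}\label{J}
\prob(J_i=0)\le2e^{-K}=\frac1{128q}.
\end{equation}

\begin{lemma}\label{lem:reader}
There is a number $a_s\le1$, with $a_s\asymp s^{-\lambda}$, for which the following holds. Given $i\in z+[0,s)^d$ and $\phi:\bR^\Lambda\to[-1,1]$ with $\lip(\phi)\le16qs^{-d}$, there is a function $H$ of finitely many coordinates that satisfies \eqref{sens} at $i$ with $B(t)=(1+t)^{-b}$, and
\[
H(\eps)=a_sJ_i\,\phi(\eps_\Lambda).
\]
\end{lemma}

\begin{proof}
For a small constant $c_0$, set
\[
M(x)=\min\Big\{\max_{j\in E_1(i)}|x_j|,\ \max_{j\in E_2(i)}|x_j|,\ h^{d/p}\Big\},\qquad
H(x)=c_0h^{-b}M(x)^{l+1}\phi(x_\Lambda).
\]
The formula for $H(\eps)$ holds with $a_s=c_0h^{-b+d(l+1)/p}\asymp s^{-\lambda}$.

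Suppose that $x,y$ agree outside the shell of radius $t$ about $i$, and let $Q=1\vee\max_{\rho(i,j)\ne t}|x_j|$. The distances from $i$ lie in $[0,h)$ on $E_1(i)$ and in $[h,2h)$ on $E_2(i)$. The shell therefore misses one of these sets. If we pass from $x$ to $y$ one coordinate at a time, then $M\le Q$ at every step.

A change of size $\delta$ in $E_1(i)\cup E_2(i)$ changes $H$ by at most $c_0(l+1)h^{-b}Q^l\delta$, and in this case $B(t)\ge(2h)^{-b}$. A change of size $\delta$ in $\Lambda$ changes $H$ by at most
\[
c_0h^{d/p-b}Q^l\cdot16qs^{-d}\delta\le16qc_0s^{-b}Q^l\delta,
\]
and in this case $B(t)\ge(4s)^{-b}$. Hence \eqref{sens} holds if $c_0$ is small enough.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper} and verification of the examples}\label{pf:upper}

Fix $i,n$, and write $H=H_{i,n}$ and $b_j=B(\rho(i,j))$. For finitely supported $x,y$ and $T\ge1$, we claim that
\begin{align}
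|H([x]_T)-H([y]_T)|&\le T^l\sum_jb_j\big|[x_j]_T-[y_j]_T\big|,\label{lipT}\\
|H(x)-H([x]_T)|&\le\sum_jb_j|x_j|^{l+1}\ind\{|x_j|>T\}.\label{clip}
\end{align}
The first inequality follows by changing one coordinate at a time. For the second, truncate the coordinates in decreasing order of modulus. When $x_j$ is truncated, no other coordinate has modulus above $|x_j|$, so \eqref{sens} bounds the change by $b_j|x_j|^{l+1}$. Taking $T=1$ and $y=0$ also gives
\begin{equation}\label{mom}
\sup_{i,n,s}\|X^{(s)}_{i,n}-H_{i,n}(0)\|_m<\infty.
\end{equation}

To prove \eqref{approx}, fix $h\in\bN$ and use the random truncation level defined by
\[
T^p=1+\sum_{\rho(i,j)<h}|\eps_j|^p+\frac{h^d}{R(h)}\sum_{\rho(i,j)\ge h}b_j|\eps_j|^p.
\]
We have $\E T^p\le Ch^d$. No innovation at distance less than $h$ exceeds $T$ in modulus, so
\[
\sum_jb_j|\eps_j|^{l+1}\ind\{|\eps_j|>T\}\le T^{l+1-p}\sum_{\rho(i,j)\ge h}b_j|\eps_j|^p\le T^{l+1}h^{-d}R(h).
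\]
For $s'>s$, inequalities \eqref{lipT} and \eqref{clip} now give
\[
|X^{(s')}_{i,n}-X^{(s)}_{i,n}|\le2T^{l+1}h^{-d}R(h)+T^l\sum_{\rho(i,j)\ge s}b_j|\eps_j|.
\]
Since $1/m=l/p+1/p$, the inequalities of H\"older and Minkowski bound the $\bL^m$ norm of the right side by
\[
Ch^{d(l+1)/p-d}R(h)+Ch^{dl/p}R(s).
\]
Minimizing over $h$ proves the Cauchy property and \eqref{approx}.

Now let $T\ge1$ be deterministic. Define $X^{(s,T)}_{i,n}$ as $X^{(s)}_{i,n}$ with $[\eps]_T$ in place of $\eps$. By \eqref{clip},
\[
\E|X^{(s)}_{i,n}-X^{(s,T)}_{i,n}|\le CT^{l+1-p}.
\]
The variable $f((X^{(s,T)}_{i,n})_{i\in U})$ is a function of at most $(2s)^d|U|$ innovations, all within distance $s$ of $U$. By \eqref{lipT}, the Lipschitz constant of this function is at most
\[
T^l\lip(f)\sup_j\sum_{i\in U}B(\rho(i,j))\le T^lR(0)\lip(f).
\]
Write $\bar\eta^{(s)}$ for the coefficients of the array $X^{(s)}$, and put $\delta=s^d\bar\eta^\eps(r-2s)$ for $r>2s$. Lemma~\ref{lem:basic}(a) yields
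\[
\bar\eta^{(s)}(r)\le C(T^l\delta+T^{l+1-p}).
\]
If $0<\delta\le1$, take $T=\delta^{-1/(p-1)}$, and if $\delta=0$, let $T\to\infty$. If $\delta>1$, use the bound $\bar\eta^{(s)}\le C$, which follows from \eqref{mom} and Lemma~\ref{lem:basic}(a). In every case,
\begin{equation}\label{finite}
\bar\eta^{(s)}(r)\le C\big[s^d\bar\eta^\eps(r-2s)\big]^\theta,\qquad r>2s.
\end{equation}
Together with \eqref{approx} and Lemma~\ref{lem:basic}(a), this proves \eqref{upper}.

In Example~\ref{ex:power}, $R(s)\le Cs^{d-b}$. Inserting the value of $h$ from \eqref{h} into \eqref{Rtilde} gives $\widetilde R(s)\le Ch^{dl/p}s^{d-b}\le Cs^{-\lambda}$. Then take $s=\lfloor\min\{r/3,r^{\mu\theta/(\lambda+d\theta)}\}\rfloor$ in \eqref{upper}. In Example~\ref{ex:exp}, the choice $h=s$ gives $\widetilde R(s)\le Ce^{-bs/2}$. For large $r$, take $s=\lceil2b^{-1}\mu\log r\rceil$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

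In each part, we construct row $n$, for all large $n$, from finitely many innovations. Different rows use disjoint sets of sites and are independent, and all unused innovations are zero. This defines a single innovation field. By Lemma~\ref{lem:basic}(b) and (c), it suffices to bound its dependence coefficients within one row, uniformly in $n$, and with the amplifiers omitted. By monotonicity, it suffices to prove the lower bounds along a sequence of distances with bounded successive ratios.

\subsubsection{Proof of part (i)}\label{pf:i}

Let $s=2^n$ and take one reader, at a point $z$. Let $\tau$ be a fair random sign. Given $\tau$, put $\eps_\Lambda=Z/q$, where $Z$ has the law $P_\tau$ of Lemma~\ref{lem:code} with $L=s^d$ and $\Omega=\{-1,1\}$. Lemmas \ref{lem:code}(c) and \ref{lem:reader} provide shifts with
\begin{equation}\label{Xi}
X_{i,n}=a_sJ_i\tau,\qquad i\in D_n=z+[0,s)^d.
\end{equation}
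Take $i,j\in D_n$ at distance $s-1$, and let $f(x)=g(x)=[x/a_s]_1$. The covariance of the test functions is $\E J_iJ_j\ge1/2$, while $\Psi(f,g)=2/a_s$. Hence $\bar\eta_{1,1}(s-1)\ge a_s/4\ge cs^{-\lambda}$.

It remains to prove \eqref{fast}, for which we may assume that $r$ is large. Let $U,V\subset\Lambda$ be nonempty with $\rho(U,V)\ge r$, and choose $k$ with $2^k\le r<2^{k+1}$. No dyadic subcube of side $2^k$ meets both sets. One of the sets has at most $s^d/2$ sites, so its law does not depend on $\tau$. Thus the covariance of $f(\eps_U)$ and $g(\eps_V)$ is the mean of their conditional covariance given $\tau$. Lemma~\ref{lem:code}(b) and the Cauchy--Schwarz inequality give
\[
\mc(\eps_U,\eps_V)\le\beta_{kd}\le\exp\{-cr^d/\log^2(2r)\}.
\]
The coordinates of $\eps_\Lambda$ lie in $[0,1]$, so the standard deviation of $f(\eps_U)$ is at most $|U|\lip(f)$. That of $g(\eps_V)$ is at most $\|g\|_\infty$. The same bound therefore holds for $\eta(\eps_U,\eps_V)$. \qed

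\subsubsection{Proof of part (ii)}

\emph{Parameters and sites.} Let $r=2^n$ and choose powers of two
\[
s\asymp r^{\mu\theta/(\lambda+d\theta)},\qquad N\asymp s^{\lambda p/(p-1-l)},\qquad w\asymp(\log r)^2.
\]
Put $T=N^{1/p}$, $k=w^d$ and $A=w^{-\mu-d}$. Since $\mu\theta<\lambda+d\theta$, we have $w\le s\le r$ for large $n$. Also,
\begin{equation}\label{scales}
\frac{T^{l+1}}N\asymp s^{-\lambda}\asymp r^{-\gamma},\qquad\frac{T}{Ns^d}\asymp r^{-\mu},\qquad Ak\le1.
\end{equation}
For $t=1,\dots,N$, place a reader at $z_t=z+10rte_1$ and denote its code cube by $\Lambda_t$. Define
\[
Q_t=z_t+[0,w)^d,\qquad W_t=Q_t+4se_1,\qquad V_t=Q_t+7re_1.
\]
Let $U=\bigcup_t(Q_t\cup W_t)$, $V=\bigcup_tV_t$ and $D_n=U\cup V$. Then $\rho(U,V)\ge r$, and every point of $\Lambda_t$ is within distance $8r$ of every point of $V_t$. We index vectors of length $k$ by the sites of $Q_t$ or $W_t$ as needed.

\medskip\noindent
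\emph{The innovations.} Let $\xi$ be uniform on $\{0,1\}^k\setminus\{0\}$, and let $\tau$ be an independent fair sign. Given $(\xi,\tau)$, generate the following three components independently. Each use of Lemma~\ref{lem:code} has its own message set, which is small enough for large $n$.
\begin{enumerate}
\item Draw a word $Y=(Y_1,\dots,Y_N)$ of length $Nk$ with law $P_\xi$, where $Y_t\in\bF_q^k$ is its $t$-th block. Given $Y$, draw independent words $Z_t$ of length $s^d$ with laws $P_{Y_t}$, and put $\eps_{\Lambda_t}=AZ_t/q$.
\item Draw a word $Z$ of length $Nk$ with law $P_\tau$. Put $\eps_V=AZ/q$, placing the $t$-th block on $V_t$.
\item Draw independent variables $I_t\sim\operatorname{Bernoulli}(1/N)$ and $\zeta_t$, $t\le N$, where $\zeta_t$ is uniform on $\{\zeta\in\{0,1\}^k:(-1)^{\xi\cdot\zeta}=\tau\}$. Put $\eps_j=ATI_t(-1)^{\zeta_{t,j}}$ for $j\in W_t$.
\end{enumerate}
All these innovations satisfy $|\eps_j|\le T$, $\E|\eps_j|\le A$ and $\E|\eps_j|^p\le1$.

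\medskip\noindent
\emph{Weak dependence of the innovations.} Let $U',V'\subset\bigcup_t(\Lambda_t\cup W_t\cup V_t)$ be at distance $r'\ge1$. We prove that
\begin{equation}\label{goal}
\eta(\eps_{U'},\eps_{V'})\le C(r')^{-\mu}.
\end{equation}
If $r'<w$, Lemma~\ref{lem:basic}(a) gives the bound $2A\le2(r')^{-\mu}$. Assume from now on that $r'\ge w$, so that no cube of side $w$ meets both sets.

Say that a set \emph{holds $\xi$} if it contains more than half of $\Lambda_t$ for more than $N/2$ indices $t$. Say that it \emph{holds $\tau$} if it contains more than half of $V$. Two disjoint sets cannot hold the same variable. By symmetry, we may assume that $V'$ does not hold $\xi$.

We will bound the covariance using only the first term of $\Psi$. After scaling and subtracting a constant from $f$, we may assume that
\[
\|g\|_\infty=1,\qquad|U'|\lip(f)=1,\qquad f(0)=0.
\]
Then $|f|\le T$ at all points used below. Call a quantity \emph{negligible} if it is smaller than every negative power of $r$, uniformly in $U',V',f,g$. Since $r'\le10rN\le r^C$, negligible terms are admissible in \eqref{goal}. Let $\beta=\beta_\nu$ with $2^\nu=k$. Because $k\ge c(\log r)^2$, both $T\beta$ and $T2^{-k/2}$ are negligible.

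Set $F=\E[f(\eps_{U'})\mid\xi,\tau]$ and $G=\E[g(\eps_{V'})\mid\xi,\tau]$. We first show that
\begin{equation}\label{step1}
|\cov(f(\eps_{U'}),g(\eps_{V'}))-\cov(F,G)|\le2T\beta.
\end{equation}
Given $(\xi,\tau,Y)$, the innovations on $\Lambda_1,\dots,\Lambda_N,W_1,\dots,W_N,V$ form independent vectors, and no $W_t$ meets both sets. By Lemmas \ref{lem:code}(b) and \ref{lem:basic}(c), the conditional covariance of the test functions has modulus at most $T\beta$. By Lemma~\ref{lem:code}(a), the conditional mean of $f(\eps_{U'})$ depends on $Y$ only through those $Y_t$ for which $U'$ contains more than half of $\Lambda_t$. The same is true for $g(\eps_{V'})$, and the two families of blocks are disjoint. Lemma~\ref{lem:code}(b), now applied to $Y$, bounds the covariance of these conditional means given $(\xi,\tau)$ by $T\beta$. This proves \eqref{step1}.

Define $F_0$ and $G_0$ in the same way as $F$ and $G$, but with the $\zeta_t$ drawn uniformly from all of $\{0,1\}^k$. By Lemma~\ref{lem:code}(a), $F_0$ does not depend on $\xi$ unless $U'$ holds $\xi$, and it does not depend on $\tau$ unless $U'$ holds $\tau$. The same applies to $G_0$ and $V'$. Changing $\zeta_t$ alters at most $k$ innovations, each by at most $2ATI_t$. Since $\E\sum_tI_t=1$,
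\begin{equation}\label{step2}
|F-F_0|\le2ATk\lip(f).
\end{equation}
If $U'$ does not hold $\xi$, we have the much smaller bound
\begin{equation}\label{step3}
\E|F-F_0|\le eT(2^k-1)^{-1/2}.
\end{equation}
To prove it, fix $\tau$ and the set $\mathcal I=\{t:I_t=1\}$. The conditional mean of $f(\eps_{U'})$ given also $\xi$ and $(\zeta_t)_{t\in\mathcal I}$ is a function $\bar f((\zeta_t)_{t\in\mathcal I})$ that does not depend on $\xi$, and $|\bar f|\le T$. Relative to the uniform law, the vectors $\zeta_t$, $t\in\mathcal I$, have conditional density
\[
\prod_{t\in\mathcal I}\big\{1+\tau(-1)^{\xi\cdot\zeta_t}\big\}
=\sum_{S\subset\mathcal I}\tau^{|S|}(-1)^{\sum_{t\in S}\xi\cdot\zeta_t}.
\]
The term $S=\emptyset$ produces $F_0$. Any other term produces, up to sign, the Fourier--Walsh coefficient of $\bar f$ at the frequency $(\xi\ind\{t\in S\})_{t\in\mathcal I}$. For fixed nonempty $S$, distinct values of $\xi$ give distinct frequencies. By Parseval's identity and the Cauchy--Schwarz inequality, the average over $\xi$ of the modulus of this coefficient is at most $T(2^k-1)^{-1/2}$. Finally, $\E2^{|\mathcal I|}=(1+1/N)^N\le e$, which proves \eqref{step3}.

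Since $V'$ does not hold $\xi$, the same argument gives $\E|G-G_0|\le e(2^k-1)^{-1/2}$. Thus $\cov(F,G)$ differs negligibly from $\cov(F,G_0)$, and $G_0$ is a function of $\tau$. If $V'$ does not hold $\tau$, then $G_0$ is constant and we are done.

Otherwise $U'$ does not hold $\tau$. Then $F_0$ is a function of $\xi$ and is independent of $G_0$, so
\[
|\cov(F,G_0)|\le2\E|F-F_0|.
\]
By \eqref{step3}, this is negligible unless $U'$ holds $\xi$. In that remaining case, $|U'|\ge Ns^d/4$. Moreover, $U'$ meets more than half of the cubes $\Lambda_t$, and $V'$ meets more than half of the cubes $V_t$. Some index $t$ is common to both, which forces $r'\le8r$. By \eqref{step2} and \eqref{scales},
\[
|\cov(F,G_0)|\le\frac{16AkT}{Ns^d}\le Cr^{-\mu}\le C(r')^{-\mu}.
\]
This proves \eqref{goal}.

\medskip\noindent
\emph{The shifts.} Let $c_1=2^{-b}/(l+1)$ and define $a$ by $Nka=c_1(AT)^{l+1}$. By \eqref{scales}, for large $n$,
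\begin{equation}\label{a}
a\asymp A^{l+1}k^{-1}s^{-\lambda}\ge cr^{-\gamma}(\log r)^{-C},\qquad a\le Aa_s\le A.
\end{equation}
For $i\in Q_t$, Lemma~\ref{lem:code}(c) gives a function $\phi$ with $\phi(\eps_{\Lambda_t})=Y_{t,i}/q$ and $\lip(\phi)\le16q/(As^d)$. We apply Lemma~\ref{lem:reader} to $(a/a_s)\phi$. For $i\in W_t$, choose $i'\in W_t$ at distance one from $i$ and set
\[
H_{i,n}(x)=c_1\sgn(x_i)\min\{|x_i|,|x_{i'}|\}^{l+1}.
\]
Its Lipschitz constant in $x_i$ is at most $2^{-b}|x_{i'}|^l$, and that in $x_{i'}$ is at most $2^{-b}|x_i|^l$. For $i\in V$, set $H_{i,n}(x)=x_i$. All these functions satisfy \eqref{sens}, and
\[
X_{i,n}=\begin{cases}
aJ_iY_{t,i}/q,&i\in Q_t,\\
NkaI_t(-1)^{\zeta_{t,i}},&i\in W_t,\\
\eps_i,&i\in V.
\end{cases}
\]

\medskip\noindent
\emph{Dependence of the output.} We drop the row index. Let $X^*_U$ be $X_U$ with every $J_i$ replaced by one. Let $\mathcal S_+$ and $\mathcal S_-$ be the sets of possible values of $X^*_U$ when some $I_t=1$ and $\tau=1$ or $\tau=-1$, respectively. We claim that their $\ell^1$ distance is at least $Nka/(8q)$.

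Take a configuration of each kind. If their values of $\xi$ differ, the words $Y$ differ in more than $Nk/8$ coordinates, as shown in the proof of Lemma~\ref{lem:code}. Each such coordinate contributes at least $a/q$. If the values of $\xi$ agree, choose $t$ with $I_t=1$ in the first configuration. In the second, either $I_t=0$ or $\zeta_t$ is different, because $(-1)^{\xi\cdot\zeta_t}=\tau$. A coordinate in $W_t$ then contributes at least $Nka$. This proves the claim.

Consequently, there is $f:\bR^U\to[-1,1]$ with $f=\pm1$ on $\mathcal S_\pm$ and $\lip(f)\le16q/(Nka)$. If all $I_t$ vanish, then $X^*_U$ is a function of $Y$. Since $(Y,I_1,\dots,I_N)$ is independent of $\tau$,
\[
\E[\tau f(X^*_U)]=1-(1-1/N)^N\ge1-e^{-1}.
\]
By \eqref{J},
\[
\E|f(X_U)-f(X^*_U)|\le\frac{16q}{Nka}\cdot\frac{Nka}{128q}=\frac18.
\]
Lemma~\ref{lem:code}(c) gives $g:\bR^V\to[-1,1]$ with $g(X_V)=\tau$ and $|V|\lip(g)\le16q/A$. As $\E\tau=0$ and $|U|=2Nk$,
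\[
\cov(f(X_U),g(X_V))\ge\frac12,\qquad\Psi(f,g)\le\frac{32q}a+\frac{16q}A\le\frac{48q}a.
\]
Hence $\bar\eta(r)\ge a/(96q)$, and \eqref{a} completes the proof. \qed

\subsubsection{Proof of part (iii)}

Let $r=2^n$, $s=\lfloor\mu(\log r)/(2b)\rfloor$ and $a=s^dr^{-\mu}$. For large $n$, we have $a\le r^{-\mu/2}\le e^{-bs}$. Choose a site $i$, and put $i'=i+re_1$ and $\Lambda=\{j:\rho(i,j)\le s\}$. With independent fair signs $(\tau_j)_{j\in\Lambda}$, define
\[
\eps_i=a\tau_i,\qquad\eps_j=\tau_j\quad(j\in\Lambda\setminus\{i\}),\qquad\eps_{i'}=\prod_{j\in\Lambda}\tau_j.
\]
Every proper subfamily of these variables is independent. Two sets at distance at least two can thus be dependent only if they are $\Lambda$ and $\{i'\}$, whose distance is at most $r$. Replacing $\eps_i$ by zero makes these two vectors independent and changes $f(\eps_\Lambda)$ by at most $a\lip(f)$. Therefore
\[
\eta(\eps_\Lambda,\eps_{i'})\le2a/|\Lambda|\le2r^{-\mu}.
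\]

Let $D_n=\{i,i'\}$, and set
\[
H_{i,n}(x)=[x_i]_a\prod_{j\in\Lambda\setminus\{i\}}[x_j]_1,\qquad H_{i',n}(x)=x_{i'}.
\]
Condition \eqref{sens} holds because $a\le e^{-bs}$. We have $X_{i,n}=aX_{i',n}$, and $X_{i',n}$ is a fair sign. The test functions $[x/a]_1$ and $[x]_1$ give $\bar\eta_{1,1}(r)\ge a/2\ge c(\log r)^dr^{-\mu}$. \qed

\subsection{Proof of Theorem \ref{th:clt}}

\subsubsection{Proof of part (i)}

Subtracting constants, we may assume that $H_{i,n}(0)=0$. Let $s$ be a power of two and put $Y_{i,n}=X^{(2s)}_{i,n}-X^{(s)}_{i,n}$. By \eqref{approx}, $\|Y_{i,n}\|_m\le Cs^{-\lambda}$. The array $Y$ is itself a shift of range $2s$ that satisfies \eqref{sens} with $2B$ in place of $B$. By \eqref{finite},
\[
\bar\eta^Y(r)\le C(s^dr^{-\mu})^\theta,\qquad r\ge8s.
\]
Let $\kappa=(m-2)/(m-1)$ and $r_s=8\max\{s,s^{(\lambda+d\theta)/(\mu\theta)}\}$. Use the Cauchy--Schwarz inequality at distances below $r_s$, and Lemma~\ref{lem:PP}(a) at the remaining distances. This gives
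\[
|\cov(Y_{i,n},Y_{j,n})|\le Cs^{-2\lambda}\big\{1\vee(\rho(i,j)/r_s)\big\}^{-\mu\theta\kappa}.
\]
Since $\mu\theta\kappa>d$, summation yields
\[
\var\Big(\sum_{i\in D_n}Y_{i,n}\Big)\le C|D_n|s^{-2\lambda}r_s^d.
\]
The conditions $\lambda>d/2$ and $\mu\theta>2d$ imply
\[
d<2\lambda\qquad\text{and}\qquad\frac{d(\lambda+d\theta)}{\mu\theta}<\frac{\lambda+d}2<2\lambda.
\]
The variance is therefore at most $C|D_n|s^{-2\delta}$ for some $\delta>0$. Let $S_n^{(s)}$ be the centered row sum of $X^{(s)}$, and let $\sigma_n^{(s)}$ be its standard deviation. Summing over the scales $s,2s,4s,\dots$ gives
\begin{equation}\label{L2}
\|S_n-S_n^{(s)}\|_2\le C|D_n|^{1/2}s^{-\delta}.
\end{equation}

For each sufficiently large fixed $s$, \eqref{L2} and Assumption~\ref{as:var} show that $\liminf_n(\sigma_n^{(s)})^2/|D_n|>0$. By \eqref{mom} and \eqref{finite}, Lemma~\ref{lem:PP}(b) applies to $X^{(s)}$ with $\alpha=\mu\theta$. Thus $S_n^{(s)}/\sigma_n^{(s)}\convd\mathcal N(0,1)$. Finally,
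\[
\limsup_n\Big\|\frac{S_n}{\sigma_n}-\frac{S_n^{(s)}}{\sigma_n^{(s)}}\Big\|_2\le2\limsup_n\frac{\|S_n-S_n^{(s)}\|_2}{\sigma_n}\le Cs^{-\delta},
\]
and the result follows as $s\to\infty$. \qed

\subsubsection{Proof of part (ii)}

Use the bounded, centered array \eqref{Xi}, whose innovations satisfy \eqref{fast}. Its row sum is
\[
S_n=a_s\tau M_n,\qquad M_n=\sum_{i\in D_n}J_i,\qquad s=2^n.
\]
By \eqref{J}, $\E M_n\ge s^d/2$. The variables $J_i$ and $J_j$ are independent when $\rho(i,j)\ge2h$, so $\var(M_n)\le s^d(4h)^d=o(s^{2d})$. Hence $M_n/\|M_n\|_2\to1$ in $\bL^2$, and
\[
S_n/\sigma_n=\tau M_n/\|M_n\|_2
\]
converges in law to a fair sign. If $\lambda\le d/2$, then $\sigma_n^2\asymp s^{2d-2\lambda}\ge|D_n|$. Multiplying the shifts of row $n$ by $s^{\lambda-d/2}\le1$ preserves \eqref{sens} and the limit law, and it gives $\sigma_n^2\asymp|D_n|$. \qed

\end{document}
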